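# Follow-the-Perturbed-Leader with the Optimal Perturbation: Exact Minimax Regret and Universality of Fréchet-type Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which perturbation is best for the Follow-the-Perturbed-Leader (FTPL) policy in adversarial bandits. Fréchet-type perturbations of any index $\alpha>1$ can give regret of the optimal order, so the answer lies in the leading constant. We determine it when $m$ out of $K$ arms are played per round against an adaptive adversary, the horizon $T$ is long, and $m$ is large. The minimax pseudo-regret is asymptotically $u(m/K)\sqrt{mKT}$ for an explicit function $u$, and FTPL attains it with one distribution for all ratios $m/K$. This distribution has a Fréchet-type right tail of index $2$ and a Gaussian-type left tail. At any fixed ratio, it is the only optimal regular distribution up to location and scale. When $m/K\to0$, only the extreme value index matters: optimally tuned FTPL has regret asymptotic to $\sqrt{\max\{\alpha,\alpha/(\alpha-1)\}\,mKT/2}$, which is minimax exactly when $\alpha=2$.

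## 1 Introduction

In the bandit problem with multiple plays, also called the $m$-set semi-bandit problem, an agent selects $m$ of $K$ arms in each of $T$ rounds and observes only their losses. The case $m=1$ is the classical multi-armed bandit. In the adversarial setting, Follow-the-Regularized-Leader (FTRL) and mirror descent achieve the optimal order $\sqrt{mKT}$. Audibert et al. (2014) proved the bound $2\sqrt{2mKT}$, and Zimmert and Lattimore (2019) obtained $\sqrt{2KT}+48K$ for $m=1$.

FTPL replaces the optimization step of these policies by adding noise to the estimated losses and playing the best arms. Its central design question is the distribution of the noise. Abernethy et al. (2015) obtained near-optimal regret under a bounded hazard rate, and Kim and Tewari (2019) conjectured that optimality requires a Fréchet-type tail. Honda et al. (2023) proved the optimal order for the Fréchet distribution with shape $2$. Lee et al. (2024) extended this to a large class of Fréchet-type distributions with any index $\alpha>1$. Later work treats two-sided perturbations (Lee et al., 2025), adaptive learning rates (Lee et al., 2026), multiple plays (Zhan et al., 2025; Chen et al., 2026) and matroids (Chen and Honda, 2026).

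These adversarial guarantees are tight only up to constant factors, so they do not rank the perturbations. They leave open whether FTPL can match the best possible policy, and whether the adversarial setting prefers any index. They also do not explain the experiments of Lee et al. (2024), in which perturbations with the same extreme value limit behave almost identically.

**Contribution.** We answer these questions at the level of the leading constant when the number of plays is large.

- We find the minimax regret for every limiting ratio $m/K<1$, and a distribution $\mathcal D^*$ with which FTPL attains it (Theorem 4).
- At every positive ratio, each other regular perturbation is strictly worse (Theorem 5). A Fréchet-type tail of index $2$ is therefore a consequence of optimality.
- At vanishing ratio, the regret of FTPL is an explicit function of the extreme value index alone (Theorem 6).

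The analysis builds on several earlier ideas. The potential-based view of FTPL is that of Abernethy et al. (2015), and the shifted loss estimator follows Zimmert and Lattimore (2019). Bounds through the rank of an arm and the monotonicity of $f/F$ come from Honda et al. (2023) and Lee et al. (2024). Replacing a random order statistic by a deterministic threshold is familiar from order sampling (Rosén, 1997), and matching stability to penalty is the principle of Ito et al. (2024). Our equation $vv''=-1/p$ is a bandit analogue of $vv''=-1$, which governs the maximal variation of a bounded martingale (Mertens and Zamir, 1977).

## 2 Preliminaries

### 2.1 Problem formulation

Let $\mathcal A=\{a\in\{0,1\}^K:\|a\|_1=m\}$ with $1\le m<K$. In round $t$, the environment chooses $\ell_t\in[0,1]^K$, possibly at random and depending on past actions and losses. The agent chooses $a_t\in\mathcal A$ and observes $\ell_{t,i}$ for the arms with $a_{t,i}=1$. The pseudo-regret and the minimax constant are

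$$
\mathcal R(T)=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle \ell_t,a_t-a\rangle,\qquad
C^*=\liminf_{T\to\infty}\ \inf_{\text{policy}}\ \sup_{\text{environment}}\frac{\mathcal R(T)}{\sqrt T}.
$$

We first let $T\to\infty$ with $K$ and $m$ fixed. We then follow a sequence of pairs $(K,m)$ such that

$$
m\to\infty,\qquad \rho:=m/K\to\rho_\infty\in[0,1).\tag{1}
$$

### 2.2 Follow-the-Perturbed-Leader policy

Let $\hat L_t=\sum_{s<t}\hat\ell_s$ and $\lambda_t=\eta_t\hat L_t$. FTPL draws $r_t$ with i.i.d. coordinates from $\mathcal D$ and plays

$$a_t\in\arg\min_{a\in\mathcal A}\langle a,\lambda_t-r_t\rangle .$$

Write $w_i(\lambda)$ for the probability of playing arm $i$ in state $\lambda$, and $w_t=w(\lambda_t)$. The losses are estimated without bias by

$$
\hat\ell_{t,i}=c_{t,i}+\frac{a_{t,i}(\ell_{t,i}-c_{t,i})}{w_{t,i}},\qquad
c_{t,i}=\tfrac12\,\mathbb 1[\lambda_{t,i}\le\lambda_{t,(m)}+B],\tag{2}
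$$

where $\lambda_{t,(m)}$ is the $m$-th smallest coordinate and $B\ge0$ is a parameter. Remark 14 covers geometric resampling, which avoids computing $w_t$.

The learning rate is given by $\beta_t:=1/\eta_t=\sqrt T\,b(t/T)$, where $b:(0,1]\to(0,\infty)$ is any continuously differentiable function, possibly depending on $K$ and $m$. This includes constant rates and $\eta_t\propto1/\sqrt t$. The performance of a perturbation under its best tuning is

$$
C(\mathcal D)=\inf_{b,B}\ \limsup_{T\to\infty}\ \sup_{\text{environment}}\frac{\mathcal R(T)}{\sqrt T}\ \ge\ C^*.
$$

Shifting or rescaling $\mathcal D$ does not change $C(\mathcal D)$. We always center $\mathcal D$ to have mean zero.

### 2.3 Fréchet-type distributions

Let $F$ and $f$ be the distribution function and density of $\mathcal D$, and let $\bar F=1-F$.

**Definition 1.** $\mathcal D$ is *regular* if it has a finite mean and a bounded density that is continuous and positive on some interval $(\nu,\infty)$, with $\nu\ge-\infty$, and zero elsewhere.

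**Definition 2.** For $\alpha>1$, the class $\mathfrak F_\alpha$ consists of the regular distributions for which $f/F$ is non-increasing on $(\nu,\infty)$ and the von Mises condition $\lim_{x\to\infty}xf(x)/\bar F(x)=\alpha$ holds.

This class lies in the Fréchet maximum domain of attraction. It contains the Fréchet, Pareto and generalized Pareto distributions. The slowly varying factor of the tail need not be bounded. We write $\alpha'=\alpha/(\alpha-1)$.

We express the hazard rate and the partial mean as functions of the tail probability $p=\bar F(x)\in(0,1)$:

$$
h(p)=\frac{f(x)}{\bar F(x)},\qquad g(p)=\int_x^\infty yf(y)\,dy .
$$

Both are set to zero at $p\in\{0,1\}$. Since $g'(p)=x$, we have $g''(p)=-1/(p\,h(p))$.

## 3 Main result

Define $u:(0,1)\to(0,1)$ and $v$ by

$$
\log\frac1p=\int_0^{u(p)}\frac{2\,dy}{\sqrt{y^2-1-2\log y}},\qquad v(p)=2\sqrt p\,u(p).\tag{3}
$$

Let $\mathcal D^*$ be the distribution of $v'(U)$, where $U$ is uniform on $(0,1)$.

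**Proposition 3.** *The function $u$ decreases from $1$ to $0$, and $vv''=-1/p$ with $v(0)=v(1)=0$. The distribution $\mathcal D^*$ belongs to $\mathfrak F_2$ and has $h=g=v$, so that*

$$
\frac{f(x)}{1-F(x)}=\int_x^\infty yf(y)\,dy\qquad\text{for all }x\in\mathbb R.\tag{4}
$$

*Moreover, $\bar F(x)\sim x^{-2}$ as $x\to\infty$ and $\log F(x)\sim-x^2/2$ as $x\to-\infty$.*

Without the denominator, (4) is an identity of the standard Gaussian. The denominator accounts for bandit feedback.

**Theorem 4.** *Along every sequence (1),*

$$
C^*\sim C(\mathcal D^*)\sim u(m/K)\sqrt{mK}.
$$

The constant is approached by the learning rates $\eta_t=2/\sqrt{(1+\varepsilon)T-t}$ as $\varepsilon\to0$. For example, the minimax regret is asymptotically $\sqrt{mKT}$ when $m/K\to0$, and about $0.47\sqrt{mKT}$ when $m=K/2$.

**Theorem 5.** *Let $\rho_\infty\in(0,1)$ and let $\mathcal D$ be regular. Unless $\mathcal D$ equals $\mathcal D^*$ up to location and scale,*

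$$\liminf\ C(\mathcal D)/C^*>1 .$$

No form of tail is assumed here. Theorem 5 is thus an analogue, for the leading constant and many plays, of the conjecture of Kim and Tewari (2019). It also shows that a polynomial right tail must be paired with a much lighter left tail. Lee et al. (2025) proposed perturbations of this general shape by analogy with hybrid regularizers.

**Theorem 6.** *Let $\rho_\infty=0$, $\alpha>1$ and $\mathcal D\in\mathfrak F_\alpha$. Then*

$$
C(\mathcal D)\sim\sqrt{\tfrac12\max\{\alpha,\alpha'\}\,mK}.
$$

*In particular, $C(\mathcal D)\sim C^*$ if and only if $\alpha=2$.*

Conjugate indices perform equally well. The index $2$, which Lee et al. (2024) needed for logarithmic stochastic regret, is already singled out by the adversarial setting.

The condition $m\to\infty$ cannot be dropped from Theorem 6 (Remark 15). The upper bound does transfer to a single play if FTPL follows one of several leaders. Give each arm $n$ independent perturbations from $\mathcal D^*$, choose uniformly among the $n$ smallest of the $nK$ perturbed losses, and play the corresponding arm.

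**Corollary 7.** *Let $m=1$, $K\ge2$ and $\varepsilon>0$. For large $n$ and suitable tuning, this policy satisfies*

$$\limsup_{T\to\infty}\ \sup_{\text{environment}}\mathcal R(T)/\sqrt T\le(1+\varepsilon)\,u(1/K)\sqrt K .$$

## 4 Proof Outline

We state the main lemmas and derive the theorems from them. The lemmas are proved in the appendices.

### 4.1 Regret decomposition

Define the convex potential $\Phi(\lambda)=\mathbb E\max_{a\in\mathcal A}\langle a,r-\lambda\rangle$. Its gradient is $-w(\lambda)$, and we denote its Hessian by $H(\lambda)$. Put

$$
D_\lambda(\zeta)=\Phi(\lambda+\zeta)-\Phi(\lambda)+\langle w(\lambda),\zeta\rangle,
$$

$$
S(\lambda)=\sum_i\frac{H_{ii}(\lambda)}{w_i(\lambda)},\qquad P(\lambda)=\Phi(\lambda)+\langle w(\lambda),\lambda\rangle .
$$

We call $S$ the stability and $P$ the penalty.

**Lemma 8.** *For regular $\mathcal D$,*

$$
\mathcal R(T)\le\beta_1P(0)+\sum_{t=1}^T\beta_t\,\mathbb E\,D_{\lambda_t}(\eta_t\hat\ell_t)+\sum_{t=2}^T(\beta_t-\beta_{t-1})\,\mathbb E\,P(\lambda_t).
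$$

When the learning rate increases, the last sum is negative. Equation (4) makes it cancel the middle sum, to first order, in every state.

### 4.2 Stability and penalty terms

Fix $\lambda$. Let $Y_i$ be the $m$-th largest of $\{r_j-\lambda_j:j\ne i\}$, and let $p_i=\bar F(\lambda_i+Y_i)$. This is the probability of playing $i$ given the other perturbations. With the notation $\tilde{\mathbb E}_iX=\mathbb E[p_iX]/w_i$, Appendix B gives

$$
w_i=\mathbb Ep_i,\qquad S(\lambda)=\sum_i\tilde{\mathbb E}_i\,h(p_i),\qquad P(\lambda)=\sum_i\mathbb E\,g(p_i).\tag{5}
$$

The adversary can make $w_i$ arbitrarily small, so $\tilde{\mathbb E}_i$ may emphasize very rare events. The next lemma controls them.

**Lemma 9.** *Let $\mathcal D$ be regular. Along (1), uniformly in $\lambda$:*

*(i) $\sum_i\mathbb E|p_i-w_i|=O(m^{2/3})$.*

*(ii) If $f/F$ is non-increasing, then $\sum_i\tilde{\mathbb E}_i|p_i-w_i|^\theta=o(K\rho^\theta)$ for every $\theta\in(0,1)$.*

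We treat two cases together:

- the *dense case*, where $\rho_\infty>0$ and $\mathcal D=\mathcal D^*$;
- the *sparse case*, where $\rho_\infty=0$ and $\mathcal D\in\mathfrak F_\alpha$.

Set $\bar S=Kh(\rho)$ and $\bar P=Kg(\rho)$.

**Lemma 10.** *In both cases, uniformly in $\lambda$,*

$$
S(\lambda)=\sum_ih(w_i)+o(\bar S),\qquad P(\lambda)=\sum_ig(w_i)+o(\bar P).
$$

*In the sparse case, $\bar S\bar P\sim\alpha\alpha'mK$ and*

$$
\frac{S(\lambda)}{\bar S}=\frac1K\sum_i\Big(\frac{w_i}\rho\Big)^{1/\alpha}+o(1),\qquad
\frac{P(\lambda)}{\bar P}=\frac1K\sum_i\Big(\frac{w_i}\rho\Big)^{1/\alpha'}+o(1).\tag{6}
$$

The centered estimates have both signs, so the off-diagonal entries of $H$ can increase the regret. Their effect turns out to be of lower order.

**Lemma 11.** *In both cases, let $\varepsilon>0$. For all large $m$ there are $B$ and $\eta_0>0$ such that, for every state $\lambda$, every loss vector and every $\eta\le\eta_0$,*

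$$
\mathbb E\,D_\lambda(\eta\hat\ell)\le\frac{\eta^2}8\big(S(\lambda)+\varepsilon\bar S\big).
$$

### 4.3 Lower bounds

The first lower bound applies to all policies.

**Lemma 12.** *Along (1), $C^*\ge(1-o(1))Kv(\rho)/2$.*

The second applies to FTPL. For $q\in(0,1)^K$ with $\sum_iq_i=m$, there is a state $\lambda(q)$ with $w(\lambda(q))=q$, unique up to multiples of $\mathbf 1$ (Appendix B).

**Lemma 13.** *Let $\mathcal D$ be regular and fix $K,m$. Let $q^0=\rho\mathbf 1,q^1,\dots,q^n\in(0,1)^K$ be such that each vector majorizes the preceding one. With $S_k=S(\lambda(q^k))$ and $P_k=P(\lambda(q^k))$,*

$$
C(\mathcal D)^2\ge\frac12\sum_{k=0}^{n-1}\min\{S_k,S_{k+1}\}\,(P_k-P_{k+1}).
$$

We obtain such vectors from distributions $\mu_0=\delta_1,\mu_1,\dots,\mu_n$ that increase in convex order and have compact support in $(0,1/\rho_\infty)$, where $1/0=\infty$. Let $q_i^k/\rho$ be the average of the quantile function of $\mu_k$ over $[(i-1)/K,\,i/K]$. Convex order gives majorization, and the empirical distribution of $q^k/\rho$ converges to $\mu_k$.

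### 4.4 Proof of Theorems 4 and 6

**Upper bound.** Let $\gamma=1$ in the dense case and $\gamma=\min\{\alpha,\alpha'\}-1$ in the sparse case. For every $\lambda$ there is $x\ge0$, equal to $1$ at $\lambda=0$, such that uniformly

$$
S(\lambda)\le\bar S\,(x^\gamma+o(1)),\qquad P(\lambda)=\bar P\,(x+o(1)).\tag{7}
$$

In the dense case this follows from Lemma 10 and $h=g$. In the sparse case, let $y_i=w_i/\rho$, which has average $1$, and let $x$ be the average of $y_i^{1/\alpha'}$. For $\alpha\ge2$, apply Jensen's inequality to $y^{1/\alpha}=(y^{1/\alpha'})^\gamma$. For $\alpha\le2$, apply Hölder's inequality to $y^{1/\alpha}=(y^{1/\alpha'})^\gamma y^{1-\gamma}$. Then (6) gives (7).

Choose

$$
b(s)=b_0x_s^\gamma,\qquad x_s=(1+\varepsilon-s)^{1/(1+\gamma)},\qquad b_0^2=\frac{(1+\gamma)\bar S}{8\bar P}.
$$

Lemmas 8 and 11 and (7) give, for large $m$,

$$
C(\mathcal D)\le b_0\bar P+\int_0^1\sup_{x\ge0}\Big[\frac{\bar Sx^\gamma}{8b(s)}+b'(s)\bar Px\Big]ds+O\big(\varepsilon\sqrt{\bar S\bar P}\big).
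$$

The bracket equals $\frac{\bar S}{8b_0}\big[(x/x_s)^\gamma-\gamma x/x_s\big]$, which is at most $\frac{(1-\gamma)\bar S}{8b_0}$. Also $b_0\bar P=\frac{(1+\gamma)\bar S}{8b_0}$. Since $\varepsilon$ is arbitrary,

$$
C(\mathcal D)\le(1+o(1))\sqrt{\frac{\bar S\bar P}{2(1+\gamma)}}.\tag{8}
$$

For $\mathcal D^*$, in either case, $\gamma=1$ and $\bar S=\bar P=Kv(\rho)$. The square root is then $Kv(\rho)/2=u(\rho)\sqrt{mK}$, and Lemma 12 completes the proof of Theorem 4. In the sparse case, Lemma 10 turns (8) into the upper bound of Theorem 6.

**Lower bound in Theorem 6.** Consider the distributions of mean one on two points $y_-\le1\le y_+$. They increase in convex order as the points move apart.

- If $\alpha\ge2$, fix $y_+$ and decrease $y_-$ from $1$. As $y_+\to\infty$, the moments of orders $1/\alpha$ and $1/\alpha'$ tend to $y_-^{1/\alpha}$ and $y_-^{1/\alpha'}$.
- If $\alpha\le2$, fix $y_-$ and increase $y_+$ from $1$. As $y_-\to0$, these moments tend to $y_+^{-1/\alpha'}$ and $y_+^{-1/\alpha}$.

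In both situations the limiting pair is $(x^\gamma,x)$, with $x$ decreasing from $1$ towards $0$. Apply Lemma 13 and (6) on a finite grid of values of $x$, and then refine the grid. This yields

$$
\liminf\frac{C(\mathcal D)^2}{\bar S\bar P}\ge\frac12\int_0^1x^\gamma dx=\frac1{2(1+\gamma)},
$$

which matches (8). ∎

### 4.5 Proof of Theorem 5

Let $dX_t=\sqrt{X_t}\,v(X_t)\,dW_t$ with $X_0=\rho_\infty$, where $W$ is a Brownian motion. Let $\sigma_\delta$ be the exit time of $X$ from $(\delta,1-\delta)$, and let $\sigma=\lim_{\delta\to0}\sigma_\delta$. The laws of the martingale $X_{t\wedge\sigma_\delta}/\rho_\infty$ at times $0=t_0<\dots<t_n$ are admissible in Section 4.3.

The resulting coordinates $q_i^k$ stay in a compact subset of $(0,1)$. The functions $p\,h(p)$ and $g(p)$ are bounded, and continuous on $(0,1)$. Hence (5) and Lemma 9(i) give

$$
S_k/K\to\mathbb E\,h(X_{t_k\wedge\sigma_\delta}),\qquad P_k/K\to\mathbb E\,g(X_{t_k\wedge\sigma_\delta}).
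$$

By Itô's formula and $g''=-1/(ph)$,

$$\frac d{dt}\mathbb E\,g(X_{t\wedge\sigma_\delta})=-\frac12\,\mathbb E\Big[\frac{v^2}{h}(X_t);\,t<\sigma_\delta\Big].$$

Apply Lemma 13, refine and extend the grid, and let $\delta\to0$ by monotone convergence. We obtain

$$
\liminf\frac{C(\mathcal D)^2}{K^2}\ge\frac14\int_0^\infty\mathbb E[h(X_t);\,t<\sigma]\ \mathbb E\Big[\frac{v^2}{h}(X_t);\,t<\sigma\Big]dt.\tag{9}
$$

Since $vv''=-1/p$, the process $e^{t/2}v(X_t)$ stopped at $\sigma_\delta$ is a martingale. As $v$ vanishes at both endpoints, $\mathbb E[v(X_t);\,t<\sigma]=v(\rho_\infty)e^{-t/2}$. By Cauchy–Schwarz, the integrand in (9) is therefore at least $v(\rho_\infty)^2e^{-t}$. So the right side is at least $v(\rho_\infty)^2/4$, which is the limit of $(C^*/K)^2$.

Equality requires $h/v$ to be almost surely constant under the law of $X_t$ on $\{t<\sigma\}$, for some $t>0$. The diffusion is non-degenerate, so this law has full support in $(0,1)$. By continuity, $h=cv$ for a constant $c>0$. Then $g''=v''/c$, and the boundary values give $g=v/c$. The quantile function of $\mathcal D$ is thus that of $\mathcal D^*$ divided by $c$. ∎

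### 4.6 Proof of Corollary 7 and two remarks

Regard the copies as $nK$ arms with $m=n$, so that $\rho=1/K$. All copies of an arm share one estimate, and hence one selection probability $w_i$. The arm itself is played with probability $nw_i/n=w_i$. Use (2) with $a_{t,i}$ indicating that the arm is played.

The proofs of Lemmas 8 and 11 use only the marginal distribution of each coordinate of $\hat\ell$, so they apply unchanged. The regret against all copies of one arm is $n$ times the regret against that arm. Dividing (8) by $n$ proves the corollary. ∎

**Remark 14.** In (2), one may replace $1/w_{t,i}$ by the average of $n$ independent geometric resampling counts (Neu and Bartók, 2016). This average is unbiased and has second moment at most $(1+1/n)/w_{t,i}^2$. In the proof of Lemma 11, the vector $\xi$ is then uniformly square integrable instead of bounded. This suffices because $H$ is bounded and uniformly continuous. The upper bounds therefore hold with an extra factor $\sqrt{1+1/n}$.

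**Remark 15.** Let $m=1$ and let $\mathcal D$ be the Fréchet distribution with shape $2$. For $k$ tied arms, direct integration gives $S=\frac{3\sqrt\pi}2(k-1)/\sqrt k$ and $P=\sqrt\pi(\sqrt k-1)$. Apply Lemma 13 to the uniform vectors on $k=K,\dots,1$ arms, each mixed with a vanishing amount of $\mathbf 1/K$. This gives $C(\mathcal D)\ge(1-o(1))\sqrt{3\pi K/8}$ as $K\to\infty$, which exceeds the bound of Corollary 7.

## 5 Conclusion

For bandits with many plays, FTPL can be minimax optimal including the leading constant, and this requirement determines its perturbation. When only a small fraction of the arms is played, the dependence on the perturbation reduces to its extreme value index, and index $2$ is the unique optimum.

The results concern pseudo-regret against adaptive adversaries, with $T\to\infty$ taken first. Both lower bounds use adaptivity, so they make no claim about oblivious adversaries. The optimal learning rate uses the horizon, and we prove no stochastic guarantee for it. The best i.i.d. perturbation for a fixed number of plays is also left undetermined.

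## References

- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- N. Bingham, C. Goldie, J. Teugels. *Regular Variation*. Cambridge University Press, 1987.
- B. Chen, J. Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- B. Chen, J. Lee, C. Kim, J. Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.
- J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
- S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: competitive analysis and best-of-both-worlds. COLT, 2024.
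- B. Kim, A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. NeurIPS, 2019.
- J. Lee, J. Honda, S. Ito, M. Oh. Follow-the-perturbed-leader with Fréchet-type tail distributions: optimality in adversarial bandits and best-of-both-worlds. arXiv:2403.05134, 2024.
- J. Lee, J. Honda, S. Ito, M. Oh. Revisiting follow-the-perturbed-leader with unbounded perturbations in bandit problems. arXiv:2508.18604, 2025.
- J. Lee, J. Honda, S. Ito, C. Kim. Adaptive learning rates with surrogate probability for follow-the-perturbed-leader. arXiv:2606.06043, 2026.
- J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 1977.
- G. Neu, G. Bartók. Importance weighting without importance weights. *JMLR*, 2016.
- B. Rosén. Asymptotic theory for order sampling. *J. Statist. Plann. Inference*, 1997.
- J. Zhan et al. Follow-the-perturbed-leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. 2025.
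- J. Zimmert, T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.

## Appendix A. Proof of Proposition 3

Let $\chi(y)=\sqrt{y^2-1-2\log y}$. It is positive on $(0,1)$, tends to infinity at $0$, and is asymptotic to $\sqrt2(1-y)$ at $1$. Hence (3) defines a smooth decreasing bijection $u$ of $(0,1)$, with $pu'=-\chi(u)/2$. In particular, $v$ vanishes at both endpoints. Using $\chi\chi'=y-1/y$, we get

$$
v'(p)=\frac{u-\chi(u)}{\sqrt p},\qquad v''(p)=-\frac1{2u\,p^{3/2}}=-\frac1{p\,v(p)}.
$$

Thus $v'$ decreases from $+\infty$ to $-\infty$, is integrable, and has integral zero.

At $x=v'(p)$ we have $\bar F(x)=p$ and $f(x)=p\,v(p)$. So $\mathcal D^*$ is regular and centered, and $h=g=v$. Concavity and $v(1)=0$ imply that $f/F=p\,v(p)/(1-p)$ increases in $p$, hence decreases in $x$.

As $p\to0$, we have $x\sim p^{-1/2}$ and $x\,h(p)\to2$. As $p\to1$, we have $1-p\sim2u/\chi(u)$, so $\log(1-p)\sim\log u\sim-x^2/2$. ∎

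## Appendix B. Proofs for regret decomposition

### B.1 The potential

For a level $y\in\mathbb R$, write $f_i=f(y+\lambda_i)$, and similarly $F_i$ and $\bar F_i$. Let $Z_j=\mathbb 1[r_j-\lambda_j>y]$ and $N=\sum_jZ_j$. The sums $N_{-i}$ and $N_{-ij}$ omit the indicated arms. Set

$$
G_i(y)=\Pr[Y_i\le y]=\Pr[N_{-i}\le m-1],\qquad k_{ij}(y)=f_if_j\Pr[N_{-ij}=m-1].
$$

Then $w_i=\int f_iG_i\,dy$ and $G_i'=\sum_{j\ne i}f_j\Pr[N_{-ij}=m-1]$ almost everywhere. Differentiating $w_i$ in $\lambda_j$, and using its invariance under shifts by $\mathbf 1$, gives

$$
\xi^\top H\xi=\int Q_y(\xi)\,dy,\qquad
Q_y(\xi)=\sum_{i<j}k_{ij}(\xi_i-\xi_j)^2=\sum_if_iG_i'\xi_i^2-\sum_{i\ne j}k_{ij}\xi_i\xi_j.\tag{10}
$$

Hence $H_{ii}=\mathbb Ef(\lambda_i+Y_i)=\mathbb E[p_ih(p_i)]$. Also $P(\lambda)=\sum_i\mathbb E[r_i;\,r_i>\lambda_i+Y_i]$. This proves (5).

Because $f$ is bounded and translation is continuous in $L^1$, the matrix $H$ is bounded and uniformly continuous on $\mathbb R^K$. Since $k_{ij}(y)>0$ for large $y$, the potential is strictly convex modulo $\mathbf 1$.

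Jensen's inequality gives $\Phi(\lambda)\ge\max_a\langle a,-\lambda\rangle$. Thus, for $q\in(0,1)^K$ with sum $m$, the function $\Phi(\lambda)+\langle q,\lambda\rangle$ has compact sublevel sets modulo $\mathbf 1$. Its unique minimizer is $\lambda(q)$. Its minimum

$$\Psi(q)=P(\lambda(q))$$

is a concave and symmetric function of $q$.

### B.2 Proof of Lemma 8

Let $\Phi_\beta(L)=\beta\Phi(L/\beta)$. This is convex in $\beta$, with derivative $P(L/\beta)$. By definition,

$$
\langle w_t,\hat\ell_t\rangle=\beta_tD_{\lambda_t}(\eta_t\hat\ell_t)+\Phi_{\beta_t}(\hat L_t)-\Phi_{\beta_t}(\hat L_{t+1}).\tag{11}
$$

Sum over $t$ and use

$$
\Phi_{\beta_t}(\hat L_t)-\Phi_{\beta_{t-1}}(\hat L_t)\le(\beta_t-\beta_{t-1})P(\lambda_t),\qquad
-\Phi_{\beta_T}(\hat L_{T+1})\le\langle a,\hat L_{T+1}\rangle .
$$

Since $\Phi(0)=P(0)$ and the estimates are unbiased, taking expectations proves the lemma. ∎

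## Appendix C. Stability and penalty

### C.1 Proof of Lemma 9

Let $d=m^{2/3}$. For large $m$, choose levels $y^\pm$ such that $p_i^\pm=\bar F(\lambda_i+y^\pm)$ satisfies $\sum_ip_i^\pm=m\pm d$.

**Part (i).** If $p_i<p_i^-$, then $N\ge m$ at level $y^-$. By Chebyshev's inequality, this has probability at most $m/d^2$. Therefore $\sum_i\mathbb E(p_i^--p_i)_+\le m^2/d^2=d$. Since $\sum_i\mathbb E(p_i-p_i^-)=d$,

$$
\sum_i|w_i-p_i^-|\le\sum_i\mathbb E|p_i-p_i^-|\le3d .
$$

The triangle inequality proves (i).

**Part (ii).** Put $V_i=(p_i-p_i^+)_+$. Then

$$
|p_i-w_i|\le|w_i-p_i^-|+(p_i^+-p_i^-)+(p_i^--p_i)_++V_i .
$$

Weighting by $p_i$ cannot increase the mean of a decreasing function of $p_i$. So the $\tilde{\mathbb E}_i$-means of the first three terms sum over $i$ to at most $6d$. By Jensen's inequality, their $\theta$-th powers contribute $O(K(d/K)^\theta)=o(K\rho^\theta)$.

It remains to treat $V_i$. Order the arms so that $\lambda_1\le\dots\le\lambda_K$.

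*Arms $i\le m$.* The $w_i$ are non-increasing and $\sum_{j\ge m}w_j\ge1$, so $w_i\ge1/K$. If $V_i>0$, then $N\le m$ at level $y^+$. By Chernoff's bound, this has probability at most $e^{-m^{1/3}/4}$. These arms therefore contribute at most $m\min\{1,Ke^{-m^{1/3}/4}\}$. Considering $K\ge m^2$ and $K<m^2$ separately shows that this is $o(m\rho^{\theta-1})=o(K\rho^\theta)$.

*Arms $i=m+n$ with $n\ge1$.* We use Darroch's theorem (1964): a sum of independent Bernoulli variables has a unimodal distribution, and every mode is at distance less than one from the mean.

Let $y\le y^+$, so that $M=\mathbb EN_{-i}\ge m+d-1$. For $1\le k\le m-1$, reweight the law of $N_{-i}$ by $(k/M)^{N_{-i}}$. The result is a Bernoulli sum whose parameters are at least $k/M$ times the original ones, so its mean is at least $k$. Darroch's theorem gives

$$\Pr[N_{-i}=k-1]\le\frac kM\Pr[N_{-i}=k].$$

Summing the geometric series yields $\Pr[N_{-i}=m-1]\ge\kappa\,G_i(y)$, where $\kappa=d/(2m)$.

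On the event $\{N_{-i}=m-1\}$, at least $n$ arms $j<i$ have $Z_j=0$. Each of them satisfies $f_j/F_j\ge f_i/F_i\ge f_i$. Hence, for almost all $y\le y^+$,

$$
G_i'(y)\ge\mathbb E\Big[\sum_{j\ne i:\,Z_j=0}\frac{f_j}{F_j};\ N_{-i}=m-1\Big]\ge\kappa n\,f_i\,G_i(y).
$$

Integrating in $y$ gives $\Pr[V_i>x+z]\le e^{-\kappa nz}\Pr[V_i>x]$ for all $x,z\ge0$. Thus $\mathbb EV_i\le\Pr[V_i>0]/(\kappa n)$ and $\mathbb EV_i^2\le2\mathbb EV_i/(\kappa n)$. It follows that

$$
\mathbb E[p_iV_i]=p_i^+\mathbb EV_i+\mathbb EV_i^2\le\frac2{\kappa n}\,\mathbb E[p_i;\,V_i>0]\le\frac{2w_i}{\kappa n}.
$$

These arms contribute at most $\sum_{n\le K}(2/(\kappa n))^\theta=O(K^{1-\theta}m^{\theta/3})=o(K\rho^\theta)$. ∎

### C.2 Proof of Lemma 10

For $\psi\in\{h,g\}$, let $\psi_\rho(x)=\psi(\rho x)/\psi(\rho)$ on $[0,1/\rho]$. Both $h$ and $g$ are bounded.

Consider the sparse case. The von Mises condition implies that $g'=\bar F^{-1}$ is regularly varying at zero with index $-1/\alpha$, and that $h(p)\sim\alpha/g'(p)$. Karamata's theorem gives $g(p)\sim\alpha'p\,g'(p)$. So $h$ and $g$ have indices $1/\alpha$ and $1/\alpha'$, and $\bar S\bar P\sim\alpha\alpha'mK$.

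Fix $\theta\in(\max\{1/\alpha,1/\alpha'\},1)$, and note that $\rho^\theta=o(h(\rho))$. The uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Section 1.5) give two properties:

- $h_\rho(x)\to x^{1/\alpha}$ and $g_\rho(x)\to x^{1/\alpha'}$, uniformly on bounded sets;
- $0\le\psi_\rho(x)\le C(1+x^\theta)$ for a constant $C$.

In the dense case, take $\theta=2/3$. The functions $\psi_\rho$ are then uniformly bounded and equicontinuous.

In both cases, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $m$,

$$
|\psi_\rho(x)-\psi_\rho(y)|\le\varepsilon(1+y)+C_\varepsilon|x-y|^\theta.\tag{12}
$$

Indeed, the growth bound proves (12) when $y$ is large, and also when $y$ is bounded and $|x-y|$ is bounded away from zero. Asymptotic equicontinuity covers the remaining pairs.

Apply (12) with $x=p_i/\rho$ and $y=w_i/\rho$. Take $\tilde{\mathbb E}_i$ for $h$ and $\mathbb E$ for $g$, and average over $i$. The $w_i/\rho$ have average one. So (5) and Lemma 9, with Jensen's inequality in the case of $g$, prove the first claim.

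In the sparse case, the two properties also give $|h_\rho(y)-y^{1/\alpha}|\le\varepsilon(1+y)$ for large $m$, and likewise for $g$. This proves (6). ∎

### C.3 Proof of Lemma 11

Choose $B$ so that $m\Pr[r_1-r_2>B]\le1/K$. Call arm $i$ *far* if $\lambda_i>\lambda_{(m)}+B$, and *near* otherwise.

A far arm is played only if it overtakes one of the best $m$ arms, so $w_i\le1/K$. A near arm is played whenever $r_i>B+\max_{j\ne i}r_j$, so $w_i$ is bounded below independently of $\lambda$.

Write $\hat\ell-\frac12\mathbf 1=\xi+\xi'$, where

- for near arms, $\xi_i=a_i(\ell_i-\frac12)/w_i$ and $\xi_i'=0$;
- for far arms, $\xi_i=-\frac12$ and $\xi_i'=a_i\ell_i/w_i$.

Then $\xi$ is bounded, $\mathbb E\xi_i^2\le1/(4w_i)$, and $\xi'\ge0$. For $\varepsilon\in(0,1/2)$, convexity and invariance along $\mathbf 1$ give

$$
D_\lambda(\eta\hat\ell)\le(1-\varepsilon)D_\lambda\Big(\frac{\eta\xi}{1-\varepsilon}\Big)+\varepsilon D_\lambda\Big(\frac{\eta\xi'}\varepsilon\Big).\tag{13}
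$$

**The second term.** Let $h^*(p)=\sup_{q\le p}h(q)$. For $x\ge0$, we have $H_{ii}(\lambda+xe_i)\le\mathbb E[p_ih^*(p_i)]$. The mixed derivatives of $\Phi$ are non-positive, so $D_\lambda(\zeta)\le\sum_iD_\lambda(\zeta_ie_i)$ for $\zeta\ge0$. The second term of (13) thus has mean at most $\eta^2E_1/(2\varepsilon)$, where

$$
E_1=\sum_{i\text{ far}}\tilde{\mathbb E}_i\,h^*(p_i).
$$

At $y=0$, the right side of (12) is increasing in $x$, so it also bounds $h^*(\rho x)/h(\rho)$. Far arms have $w_i/\rho\le1/m$. Lemma 9(ii) therefore gives $E_1=o(\bar S)$.

**The first term.** By uniform continuity of $H$, it equals $\frac{\eta^2}{2(1-\varepsilon)}\xi^\top H\xi+o(\eta^2)$ as $\eta\to0$, uniformly in $\lambda$.

Fix $\delta\in(0,1/2)$. At each level $y$, split $\xi=\xi^\circ+\xi^\bullet$, where $\xi^\circ$ keeps the coordinates with $F_i\ge\delta$. From (10),

$$
Q_y(\xi)\le(1+\varepsilon)Q_y(\xi^\circ)+(1+1/\varepsilon)Q_y(\xi^\bullet),\qquad
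Q_y(\xi^\bullet)\le2\sum_{i:F_i<\delta}f_iG_i'\xi_i^2 .
$$

To control the off-diagonal part of $Q_y(\xi^\circ)$, expand a square, with all sums restricted to arms satisfying $F_i\ge\delta$:

$$
0\le\mathbb E\Big[\Big(\sum_i\xi_i\frac{f_i}{F_i}(1-Z_i)\Big)^2;\,N=m-1\Big]
=\sum_{i\ne j}k_{ij}\xi_i\xi_j+\sum_i\xi_i^2\frac{f_i^2}{F_i}\Pr[N_{-i}=m-1].
$$

Here $f_i^2/F_i\le\delta^{-1}\|h\|_\infty f_i\bar F_i$. Define

$$
J_i=\int f_i\bar F_i\Pr[N_{-i}=m-1]\,dy,\qquad E_2=\sum_i\frac{J_i}{w_i},\qquad E_3=\sum_i\tilde{\mathbb E}_i[h(p_i);\,p_i>1-\delta].
$$

Integrating over $y$ and taking expectations, we obtain

$$
4\,\mathbb E[\xi^\top H\xi]\le(1+\varepsilon)\big(S(\lambda)+\delta^{-1}\|h\|_\infty E_2\big)+2(1+1/\varepsilon)E_3.\tag{14}
$$

Exactly one arm is the $m$-th best after perturbation, so $\sum_iJ_i\le1$. Also $J_i\le\int f_i\bar F_iG_i\,dy=\frac12\mathbb Ep_i^2$, so $J_i/w_i\le\tilde{\mathbb E}_ip_i$.

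In the sparse case, Lemma 9(ii) gives

$$E_2+E_3=O\Big(\sum_i\tilde{\mathbb E}_ip_i^\theta\Big)=O(K\rho^\theta)=o(\bar S).$$

In the dense case, split the arms at $w_i=K^{-1/2}$, and use the first bound on $J_i$ above this value and the second below it. With Lemma 9(ii), this gives $E_2\le2\sqrt K+o(K)=o(\bar S)$. Moreover, $E_3\le K\sup_{p>1-\delta}v(p)\le\varepsilon^2\bar S$ for small $\delta$.

Finally, $S(\lambda)=O(\bar S)$ by Lemma 10. Substituting into (13) and (14), and rescaling $\varepsilon$, proves the lemma. ∎

## Appendix D. Lower bound for all policies

We prove Lemma 12. Fix a small $\varepsilon>0$, and in this appendix set $\beta_t=\frac12\sqrt{T-t+1}$.

The environment secretly draws independent $\omega_i\sim\mathrm{Bernoulli}(\rho)$. Let $\pi_{t,i}$ be the posterior probability of $\omega_i=1$ given the agent's observations before round $t$. Let $\tau_i$ be the first round with $\pi_{t,i}\notin[\varepsilon\rho,1-\varepsilon]$ or $t>(1-\varepsilon)T$.

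The losses are conditionally independent Bernoulli variables. From round $\tau_i$ on, arm $i$ has mean $1/2$. Before that, writing $p=\pi_{t,i}$, its mean is

$$
\frac12+\frac{v(p)}{8\beta_tp}-\frac{v(p)}{4\beta_t}\cdot\frac{\omega_i-p}{p(1-p)}.\tag{15}
$$

Since $v(p)\le2\sqrt p$, this differs from $1/2$ by at most $C_\varepsilon/\sqrt{\rho T}$, so it is a valid mean for large $T$. The environment can compute $\pi_t$ from past actions and losses. The likelihood factorizes over arms, so the posterior remains a product distribution.

Fix $t<\tau_i$ and condition on the agent's history and on $a_t$. By (15),

$$
\mathbb E\big[(a_{t,i}-\omega_i)(\ell_{t,i}-\tfrac12)\big]=a_{t,i}\frac{v(p)}{8\beta_tp}+\frac{v(p)}{8\beta_t}.\tag{16}
$$

If the arm is played, Bayes' rule changes $p$ by

$$\frac{\mathrm{Cov}(\omega_i,\ell_{t,i})}{\mathrm{Var}(\ell_{t,i})}(\ell_{t,i}-\mathbb E\ell_{t,i}),\qquad\text{where }\ \mathrm{Cov}(\omega_i,\ell_{t,i})=-\frac{v(p)}{4\beta_t}.$$

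This increment has mean zero, size $O(T^{-1/2})$ and variance $v(p)^2/(4\beta_t^2)+O(T^{-2})$. Use $v''=-1/(pv)$ and $\beta_{t+1}-\beta_t=-1/(8\beta_t)+O(T^{-3/2})$. Taylor's theorem shows that

$$\mathbb E[\beta_{t+1}v(\pi_{t+1,i})]-\beta_tv(p)$$

is the negative of (16), up to $O(1/T)$, whichever action the agent takes. Summing over $t$,

$$
\mathbb E\sum_t(a_{t,i}-\omega_i)(\ell_{t,i}-\tfrac12)=\frac{\sqrt T}2v(\rho)-\mathbb E[\beta_{\tau_i}v(\pi_{\tau_i,i})]+O(1).
$$

The posterior is a martingale and $v$ is concave. Separating the three reasons for stopping, and using Markov's inequality for the upper exit, gives

$$
\mathbb E[\beta_{\tau_i}v(\pi_{\tau_i,i})]\le\frac{\sqrt T}2\Big(\sqrt\varepsilon\,v(\rho)+2\sqrt{\varepsilon\rho}+2\rho\sup_{p\ge1-\varepsilon}v(p)\Big)+O(1).
$$

Along (1), $v(\rho)$ is of order $\sqrt\rho$. So the expression in parentheses is an arbitrarily small fraction of $v(\rho)$ when $\varepsilon$ is small.

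Finally, let $a^*\in\mathcal A$ be closest to $\omega$ in Hamming distance. Then $\mathbb E\|a^*-\omega\|_1\le\sqrt m$. Replacing $\omega$ by $a^*$ in the sum over arms therefore changes it by at most $C_\varepsilon\sqrt{mT/\rho}=C_\varepsilon\sqrt{KT}$. The shift by $1/2$ then cancels, because $a_t$ and $a^*$ both have $m$ ones.

Each value of $\omega$ defines an adaptive environment, so the worst-case regret is at least this average. Since $\sqrt K=o(Kv(\rho))$, letting $T\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$ proves the lemma. ∎

## Appendix E. Lower bound for FTPL

We prove Lemma 13. Fix $b$ and $B$. All states are taken modulo $\mathbf 1$, and constants may depend on everything except $T$.

**The environment.** Choose disjoint closed intervals $I_0<\dots<I_{n-1}$ inside an interval $(s_-,s_+)$ with $0<s_-<s_+<1$. Let $s_k$ maximize $b$ on $I_k$.

A vector majorized by $q$ is a convex combination of permutations of $q$. The environment can therefore draw in advance a martingale $Q^0,\dots,Q^n,a^*$, where $Q^k$ is a permutation of $q^k$ and $a^*\in\mathcal A$. Define a target $\pi_t$ that starts at $Q^0$ and moves from $Q^k$ to $Q^{k+1}$ in round $\lfloor s_kT\rfloor$. Put

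$$
\Gamma(\lambda,q)=\Phi(\lambda)+\langle q,\lambda\rangle-\Psi(q)\ge0,\qquad \Gamma_t=\Gamma(\lambda_t,\pi_t).
$$

There are finitely many possible targets. Choose $M$ such that $\Gamma(\lambda,q)\le1$ for one target implies $\Gamma(\lambda,q')\le M-1$ for all targets. Let $\tau$ be the first round with $\Gamma_t>M$ or $t\ge s_+T$.

In the *active* rounds $s_-T\le t<\tau$, draw independent losses

$$
\ell_{t,i}\sim\mathrm{Bernoulli}\Big(\frac{1+w_{t,i}-\pi_{t,i}}2\Big).
$$

This is allowed because $w_t$ is determined by past actions and losses. In all other rounds, every loss equals $1/2$. In particular, $\lambda_t=0$ and $\Gamma_t=0$ when the active rounds begin.

**The policy stays near the target.** In active rounds $\lambda_t$ lies in a compact set. So $w_t$ is bounded below and $\hat\ell_t$ is bounded. Also $\beta_t\asymp\sqrt T$ and $|\beta_{t+1}-\beta_t|=O(T^{-1/2})$. Between target changes, $\Gamma_t$ therefore has increments $O(T^{-1/2})$ and conditional drift

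$$
-\frac{\|w_t-\pi_t\|_2^2}{2\beta_t}+O(1/T).
$$

Fix $\delta\in(0,1/2)$. By compactness, this drift is at most $-c/\sqrt T$ whenever $\Gamma_t\ge\delta$, for some $c>0$.

Apply Azuma's inequality with a union bound over time intervals. With probability $1-o(1)$, any $j$ consecutive active rounds with a fixed target and $\Gamma_t\ge\delta$ increase $\Gamma$ by at most

$$\frac{C\sqrt{j\log T}-cj}{\sqrt T}.$$

This is at most $o(1)$ for all $j$, and is below $-M$ once $j\ge C'\sqrt T$.

Now argue by induction over the target changes. At a change, $\Gamma$ jumps to at most $M-1$. It returns below $\delta$ within $O(\sqrt T)$ rounds without exceeding $M$, and then stays below $2\delta$ until the next change. Hence, with probability $1-o(1)$, we have $\tau=\lceil s_+T\rceil$ and $\Gamma_\tau\le2\delta$, and $\Gamma_t\le2\delta$ in all but $O(\sqrt T)$ active rounds.

**The regret.** Given the history and the targets so far, $a^*$ has mean $\pi_t$. The expected regret against $a^*$ is thus $\mathbb E\sum_t\langle w_t-\pi_t,\hat\ell_t\rangle$, summed over active rounds. Telescope $\beta_t\Gamma_t$ using (11). The terms $\langle\pi_{t+1}-\pi_t,\hat L_{t+1}\rangle$ have mean zero, so this regret equals

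$$
\begin{aligned}
&\mathbb E\sum_t\beta_tD_{\lambda_t}(\eta_t\hat\ell_t)+\mathbb E\sum_t\beta_{t+1}\big(\Psi(\pi_t)-\Psi(\pi_{t+1})\big)\\
&\quad+\mathbb E\sum_t\int_{\beta_t}^{\beta_{t+1}}\big(P(\hat L_{t+1}/\beta)-\Psi(\pi_t)\big)\,d\beta-\mathbb E[\beta_\tau\Gamma_\tau].
\end{aligned}\tag{17}
$$

All four quantities inside the expectations are $O(\sqrt T)$ on every outcome, so the exceptional event is negligible. Divide (17) by $\sqrt T$, let $T\to\infty$, and then let $\delta\to0$. Small $\Gamma_t$ forces $\lambda_t$ to be close to $\lambda(\pi_t)$, so the last two terms vanish. The second term tends to $\sum_kb(s_k)(P_k-P_{k+1})$.

For the first term, condition on the action. The losses are independent and $H$ is positive semidefinite, so given the past,

$$
\mathbb E\big[\hat\ell_t^\top H(\lambda_t)\hat\ell_t\big]\ge\sum_i\frac{H_{ii}(\lambda_t)\,\mathrm{Var}(\ell_{t,i})}{w_{t,i}}.
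$$

The right side tends to $S(\lambda(\pi_t))/4$ as $\Gamma_t\to0$. During $I_k$ the target is $Q^k$ or $Q^{k+1}$, and $b\le b(s_k)$. Since $D\ge0$ in all other rounds, we conclude that

$$
\begin{aligned}
\liminf_{T\to\infty}\ \sup_{\text{environment}}\frac{\mathcal R(T)}{\sqrt T}
&\ge\sum_k\Big(\frac{|I_k|\min\{S_k,S_{k+1}\}}{8b(s_k)}+b(s_k)(P_k-P_{k+1})\Big)\\
&\ge\sum_k\sqrt{|I_k|A_k/2},
\end{aligned}
$$

where $A_k=\min\{S_k,S_{k+1}\}(P_k-P_{k+1})$. Here $A_k\ge0$ because $\Psi$ is concave and symmetric.

The last bound does not depend on $b$ or $B$. If every $A_k$ is zero there is nothing to prove. Otherwise, letting $|I_k|\to A_k/\sum_jA_j$ gives $C(\mathcal D)^2\ge\frac12\sum_kA_k$. ∎
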